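\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\LR}{\mathrm{LR}}
\DeclareMathOperator{\polylog}{polylog}

\title{Can Serverless Systems Beat Nesterov's Method?\\
A Tight Conditional Lower Bound for Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order methods such as OverSketched Newton use the many workers of a serverless system to reduce the number of sequential steps in training. We ask how far any algorithm can go in this direction. For $\ell_2$-regularized logistic regression with size $N$, accuracy $1/N$ and condition number $\kappa$, Nesterov's method takes parallel time $\sqrt{\kappa}\,\polylog N$. We show that every Boolean circuit of size $S$ and depth $D$ can be compiled into such a problem, with $N$ quasi-polynomial in $S$ and $\kappa\le D^2\polylog S$, so that the sign of one fitted weight is the output of the circuit. Consequently, the infimum of the exponents $\alpha$ for which parallel time $\kappa^{\alpha}\polylog N$ is possible with quasi-polynomial work is either $1/2$ or $0$. It is $1/2$ unless every polynomial-time problem has quasi-polynomial-size circuits of depth $O(T^{\delta})$ on inputs of length $T$, for every $\delta>0$. This worst-case bound places no restriction on how the data are read, sketched, encoded or exchanged. Its hard instances have $\kappa=N^{o(1)}$.
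\end{abstract}

\section{Introduction}

A serverless platform lets a user start thousands of short-lived workers that share a common store. Total work is then cheap, and running time is governed by the number of steps that must follow one another. It pays to perform much more computation per iteration if this reduces the number of iterations.

Gupta, Kadhe, Courtade, Mahoney and Ramchandran \cite{osn} take this as the case for second-order optimization. Their method, OverSketched Newton, combines coded gradients with sketched Hessians, and it is much faster than Nesterov's Accelerated Gradient (NAG) in their experiments on logistic regression. Their global guarantee, however, is $O(\kappa^2)$ iterations per digit of accuracy, where $\kappa$ is the condition number. NAG needs only $O(\sqrt\kappa)$ \cite{nesterov}.

This leaves a basic question open. \emph{Can a huge supply of workers provably improve on the $\sqrt\kappa$ sequential steps of NAG?} For ridge regression it can: one Newton step suffices, and that step parallelizes. For logistic regression, one could hope to do the same using Hessians, higher derivatives, or some entirely different computation on the data.

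Oracle and communication lower bounds do not settle the question, since they limit what an algorithm can see. In a serverless system every worker can read any part of the dataset, and workers can pass arbitrarily many intermediate results through the store. A lower bound in this setting has to be computational.

\subsection{Main Contributions}

We prove that logistic regression with condition number $\kappa$ can simulate any parallel computation of about $\sqrt\kappa$ steps. Precisely, a circuit of size $S$ and depth $D$ reduces to an instance of quasi-polynomial size with $\kappa\le D^2\polylog S$ (Theorem~\ref{thm:compile}). Running NAG on this instance evaluates the circuit in depth $D\polylog S$, so the round trip loses only polylogarithmic factors.

An algorithm with a smaller exponent than NAG would therefore make every circuit shallower, and this could be repeated. We obtain an unconditional dichotomy (Theorem~\ref{thm:dichotomy}). With quasi-polynomial work, and up to factors $\polylog N$, either the exponent $1/2$ is optimal or every positive exponent is achievable. The second case would make all of polynomial time highly parallel. Assuming that this does not happen (Assumption~\ref{as:seq}), NAG has the optimal worst-case exponent among all algorithms with quasi-polynomial work (Theorem~\ref{thm:lower}).

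The difficulty is to keep $\kappa$ small. The usual convex relaxation of an AND gate, $z\ge x+y-1$, can double the error at every layer, which leads to a condition number exponential in $D$. We instead store each layer in an error-correcting code. A decoder with one constraint per codeword would have a large spectral norm, so we split decoding into two parts. The first is linear and has spectral norm at most one. The second is nonlinear, but each variable occurs in only a constant number of its constraints. Errors then add up from step to step, as they do in Nesterov's worst-case quadratic, and $k$ steps cost $\kappa\approx k^2$.

\subsection{Related Work}

\textbf{Lower Bounds for Restricted Algorithms:}
The $\sqrt\kappa$ barrier is classical for first-order oracles \cite{ny,nesterov}. Oracle bounds are also known for second-order methods \cite{ass} and for parallel queries \cite{nem94,dg,bjlls}. Other bounds apply when the data are divided among machines \cite{as15,ghadiri} or arrive in a stream \cite{dks}. All of these rely on limited access to the objective.

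\textbf{Faster Parallel Algorithms:}
Lee and Sidford \cite{ls} solve linear programs of rank $d$ with $\widetilde O(\sqrt d)$ linear system solves. Carmon et al.\ \cite{ball} solve logistic regression with $\widetilde O(R^{2/3})$ solves, where $R$ is the Euclidean distance between the initial and optimal vectors of logits. These results are consistent with ours, since $d$ and $R$ are much larger than $\kappa$ in our instances.

\textbf{Hardness of Parallel Computation:}
Linear programming is P-complete \cite{dlr}, even to approximate \cite{serna}. Condon \cite{condon94} introduced strict P-completeness to compare exponents of parallel time. The closest earlier results connect proof systems to linear programs. Space-bounded public-coin games are solved by linear programming \cite{condon89}, and such games can verify long computations \cite{fl}. Kalai and Raz \cite{kr} use no-signaling proofs to show that approximate linear programming over a fixed polytope is hard for P under quasi-polynomial reductions. To our knowledge, no earlier reduction gives a tight dependence on the condition number of a smooth problem.

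\textbf{Techniques That We Borrow:}
Lemma~\ref{lem:tables} is an arrangement of the sum-check method \cite{lfkn}, applied layer by layer as in \cite{fl,gkr}. Computing on polynomial codewords to contain errors is also the idea of Spielman's fault-tolerant simulation \cite{spielman}. Our box variables are local marginals in the style of Sherali and Adams \cite{sa}. The new ingredients are the decoder of bounded spectral norm (Lemma~\ref{lem:system}) and its realization by the logistic loss.

\section{Parallel Time: An Overview}

Let $\ell(t)=\ln(1+e^{-t})$. Given examples $\X=[\x_1,\dots,\x_n]\in\R^{d\times n}$ and labels $y_i\in\{-1,1\}$, we minimize, as in \cite{osn},
\begin{equation}\label{eq:f}
f(\w)=\frac1n\sum_{i=1}^n\ell(y_i\w^T\x_i)+\frac\lambda2\|\w\|_2^2 .
\end{equation}
This function is $\lambda$-strongly convex, and its condition number is
\[
\kappa=\frac1\lambda\max_{\w}\|\nabla^2f(\w)\|_2=1+\frac{\|\X\|_2^2}{4n\lambda}.
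\]
Let $N\ge4$ be a power of two and let $1\le K\le N$. An instance of $\LR(N,K)$ has $n,d\le N$, $\|\x_i\|_2\le1$, $\lambda\in(0,1]$ and $\kappa\le K$, where $\lambda$ and all entries of $\X$ are integer multiples of $1/N$. A \emph{solution} is a vector $\w$, written in binary, with $f(\w)\le\min f+1/N$.

We measure parallel time by the depth, and work by the size, of Boolean circuits with fan-in two. Circuits need not be uniform, and their size counts the inputs. This model covers serverless algorithms. Suppose that an algorithm uses $r$ rounds of $p$ workers, and that each worker, including the master, runs for at most $t_{\max}$ steps per round on words of polylogarithmic length. This is a shared-memory parallel computation. The standard simulation \cite{sv} turns it into a circuit of size polynomial in $prt_{\max}$ and the input length, and of depth $rt_{\max}$ up to polylogarithmic factors. Conversely, a circuit of depth $D$ can be evaluated in $D$ rounds.

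Call $\alpha\ge0$ \emph{achievable} if there is a constant $c$ with the following property. For all $n,d,K,N$, some randomized circuit of size $2^{(\log_2N)^c}$ and depth $K^\alpha(\log_2N)^c$ solves each instance of $\LR(N,K)$ of these dimensions with probability at least $2/3$. Let $\alpha^*$ be the infimum of the achievable exponents.

\begin{lemma}\label{lem:nag}
The exponent $1/2$ is achievable, by deterministic circuits of size $N^{O(1)}$.
\end{lemma}
\begin{proof}
Round $K$ up to a perfect square that is at least $4$. Run NAG from zero with step size $1/(\lambda K)$ and momentum $(\sqrt K-1)/(\sqrt K+1)$. If every gradient has error at most $e$ in norm, then \cite[Proposition 4]{slb} gives
\[
f(\w_t)-\min f\le4\bigl(1-K^{-1/2}\bigr)^t\bigl(f(\mathbf0)-\min f\bigr)+4t^2e^2/\lambda .
\]
Since $f(\mathbf 0)=\ln2$, it suffices to take $t=O(\sqrt K\log N)$ and $e=N^{-O(1)}$. Rounding an iterate can be counted as a gradient error, and strong convexity bounds the iterates by $N^{O(1)}$. Numbers with $O(\log N)$ bits therefore suffice. An iteration consists of two matrix-vector products, sigmoid evaluations and vector updates, which have size $N^{O(1)}$ and depth $\polylog N$.
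\end{proof}

\section{Compiling a Circuit into a Dataset}\label{sec:compile}

A \emph{layered circuit} has an input $\xi$ of $2^m$ bits, followed by $D$ layers of $2^m$ gates, where $m,D\ge1$. Each gate is the AND or the NAND of two values in the previous layer, possibly the same value twice. One gate in the last layer gives the output $b\in\{0,1\}$. Every circuit of size $S$ can be put in this form with $2^m=O(S)$, at the cost of a constant factor in depth.

Put $k=(5m+1)D+m$. For $q$ a power of four, let $L=\log_2q$, and let $M$ be the least power of two with $M\ge10k(2L+1)^4$. Choose the least such $q$ with
\begin{equation}\label{eq:q}
q\ge3200\,kM .
\end{equation}
Then $q=O(k^3)$ and $M=O(k\log^4k)$. Let $\F$ be the field with $q$ elements, identified with $\{0,1\}^L$ through a basis over $\F_2$. All expectations are uniform averages. For a function $\xi$ on $\{0,1\}^m$, we write $\hat\xi:\F^m\to\F$ for its multilinear extension.

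\medskip\noindent
\textbf{Coded computation:}
A \emph{line} is a pair $P=(A,B)$ of affine maps from $\F$ to $\F$. We identify it with the string of its four coefficients, which has $4L$ bits. A \emph{table} is a map $F_t:I_t\to\F^2$, where $I_t=\F^{m_t}$.

A \emph{step} singles out one coordinate of $I_t$, so that $I_t=H_t\times\F$, and requires that $F_t(h,\cdot)$ be a line for every $h\in H_t$. It produces a table on $I_{t+1}=H_t\times J_t$, where $J_t$ is a power of $\F$, by a rule
\[
F_{t+1}(\iota)=\phi_\iota\bigl(F_t(h,\cdot)\bigr),\qquad \iota=(h,j).
\]
Here $\phi_\iota$ is an arbitrary map from lines to $\F^2$. Lemma~\ref{lem:tables} gives $k$ steps, independent of $\xi$ and with all $m_t\le5m$, that lead from $F_0=(\hat\xi,\hat\xi)$ to a table $F_k$ whose only entry is $(b,b)$. We regard the sets $I_t$ as disjoint.

\medskip\noindent
\textbf{Variables:}
Write $*$ for the empty string. A \emph{box} $\beta=(\beta_1,\dots,\beta_4)$ consists of four binary strings of length at most $L$. The box $\beta^{i,c}$ is obtained by appending the bit $c$ to $\beta_i$. For a line $P=(A,B)$ with slopes $\dot A,\dot B$, put
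\[
\theta(P,u)=\bigl(A(u),B(u),\dot A,\dot B\bigr).
\]
For each $u\in\F$, this is a bijection from lines to $\F^4$. The vector $\z$ consists of the following real variables:
\begin{itemize}
\item $Z_\iota(\beta)$, for $0\le t<k$, $\iota\in I_t$ and every box $\beta$;
\item $Y_\iota(o,\pi)$, for $1\le t\le k$, $\iota\in I_t$, $o\in\F^2$ and every binary string $\pi$ with $|\pi|\le4L$;
\item a source variable $s$ and an output variable $v$.
\end{itemize}
Informally, $Z_\iota$ describes the line through the entry $\iota$, and $Y_\iota$ evaluates $\phi_\iota$. We abbreviate $\mu^1_\iota=\E_{a\in\F}Z_\iota(a,*,*,*)$ and $\mu^2_\iota=\E_{a\in\F}Z_\iota(*,a,*,*)$.

\medskip\noindent
\textbf{Linear inequalities:}
For each $0\le t<k$ we impose (C1)--(C3) below. There, the subscript $h,u$ always denotes the element $(h,u)$ of $I_t$. An equation counts as two inequalities.
\begin{enumerate}
\item[(C1)] For $\iota\in I_t$ and every box $\beta$: $Z_\iota(\beta)\ge0$, and $Z_\iota(\beta)=Z_\iota(\beta^{i,0})+Z_\iota(\beta^{i,1})$ for each $i$ with $|\beta_i|<L$.
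\item[(C2)] For $\iota=(h,u)\in I_t$ and every affine $A:\F\to\F$:
\begin{align*}
Z_{h,u}(A(u),*,\dot A,*)&\ge\E_{u'}\bigl[Z_{h,u'}(A(u'),*,*,*)-\mu^1_{h,u'}\bigr],\\
Z_{h,u}(*,A(u),*,\dot A)&\ge\E_{u'}\bigl[Z_{h,u'}(*,A(u'),*,*)-\mu^2_{h,u'}\bigr].
\end{align*}
\item[(C3)] For $\iota=(h,j)\in I_{t+1}$, every line $P$, $o\in\F^2$, string $\pi$ with $|\pi|<4L$, and bit $c$:
\[
Y_\iota(\phi_\iota(P),P)\ge\E_uZ_{h,u}(\theta(P,u)),\qquad Y_\iota(o,\pi)\ge Y_\iota(o,\pi c).
\]
If $t+1<k$, we also impose $Z_\iota(o_1,o_2,*,*)\ge Y_\iota(o,*)$.
\item[(C4)] For $\iota\in I_0$: $Z_\iota(\hat\xi(\iota),\hat\xi(\iota),*,*)\ge s$.
\item[(C5)] For the single $\iota\in I_k$: $s+v\ge2Y_\iota((1,1),*)$ and $s-v\ge2Y_\iota((0,0),*)$.
\end{enumerate}
Write these inequalities, each listed once, as $g(\z)\ge0$ for $g\in\mathcal G$, where $g$ is the left side minus the right side. Every $g$ is a linear form, and only (C4) depends on $\xi$.

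A variable or inequality attached to $\iota\in I_t$ has \emph{weight} $1/|I_t|$, and $s$ and $v$ have weight one. Let $\omega_g$ be the weight of $g$. Let $\|\z\|_\omega^2$ be the weighted sum of the squares of the variables.

\medskip\noindent
\textbf{Logistic objective:}
Let $\Omega=q^8$, and let $\Lambda$ be the least power of two with $\Lambda\ge2\ln\Omega$. Put
\[
\sigma=2^{12}M\Lambda,\qquad\lambda_0=\frac{2^{-12}}{\sigma M},\qquad
\psi_R(t)=3R\,\ell(t/R)+R\,\ell(-t/R).
\]
With one more variable $\tau$, define
\begin{equation}\label{eq:Phi}
\Phi(\z,\tau)=\sum_{g\in\mathcal G}\omega_g\,\ell\bigl(g(\z)+\tau\bigr)+\Omega\,\psi_\Lambda(\tau)+\psi_\sigma(s)+\frac{\lambda_0}2\bigl(\|\z\|_\omega^2+\Omega\tau^2\bigr).
\end{equation}
The second term holds $\tau$ near $\Lambda$, so that satisfied inequalities cost almost nothing. The third holds $s$ near $\sigma$. Algorithm~\ref{alg} summarizes the construction.

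\begin{algorithm}[t]
\caption{From a circuit to a logistic regression problem}\label{alg}
\KwIn{A layered circuit and its input $\xi$}
Rewrite the circuit as $k$ steps on tables over $\F$\;
Form the weighted inequalities (C1)--(C5) and the objective \eqref{eq:Phi}\;
Scale each variable by the square root of its weight, and scale $\tau$ by $\sqrt\Omega$\;
Turn each logistic term into an example, repeated in proportion to its coefficient\;
\KwResult{A dataset for which the sign of the fitted $v$ gives the output of the circuit}
\end{algorithm}

\subsection{Guarantees}

Our first result uses no complexity assumption.

\begin{theorem}[\textbf{Simulation of circuits}]\label{thm:compile}
Fix a layered circuit with $D$ layers of width $2^m$, and let $k=(5m+1)D+m$. There are
\[
K=O(k^2\log^9k),\qquad K\le N=k^{O(m)},
\]
and a map from inputs $\xi$ to instances of $\LR(N,K)$, with $n,d,\lambda$ independent of $\xi$, such that every solution has $w_1>0$ if the circuit outputs $1$ and $w_1<0$ if it outputs $0$. The map is computed by a circuit of size $N^{O(1)}$ and depth $O(m+\log k)$.
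\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-compile}.
\end{proof}

For a general circuit of size $S$ and depth $D$, this gives $K\le D^2\polylog S$ and $N=2^{O(\log^2S)}$. Since the exponent $2$ matches Lemma~\ref{lem:nag}, any improvement on NAG can be applied to itself.

\begin{theorem}[\textbf{Dichotomy}]\label{thm:dichotomy}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some $\alpha<1/2$ is achievable.
\item[(ii)] Every $\alpha>0$ is achievable.
\item[(iii)] For every $\delta>0$ there is a constant $c$ such that every circuit of size $S\ge4$ and depth $D\ge1$ has an equivalent circuit of size $2^{(\log_2S)^c}$ and depth $D^\delta(\log_2S)^c$.
\end{enumerate}
In particular, $\alpha^*\in\{0,1/2\}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-dichotomy}.
\end{proof}

If $\mathrm P=\mathrm{NC}$, then (iii) holds. Proving $\alpha^*>0$ outright would thus separate these classes. We use the following assumption.

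\begin{assumption}\label{as:seq}
There are a language in $\mathrm P$ and a $\delta>0$ such that the language has no circuits of size $2^{\polylog T}$ and depth $O(T^\delta)$ on inputs of length $T$.
\end{assumption}

This is a worst-case version, against quasi-polynomial work, of the sequentiality assumptions behind time-lock puzzles \cite{rsw,bitansky}. It does not prescribe any particular exponent.

\begin{theorem}[\textbf{Conditional optimality of NAG}]\label{thm:lower}
Under Assumption~\ref{as:seq}, $\alpha^*=1/2$. That is, for no fixed $\eta>0$ can $\LR(N,K)$ be solved for all $K\le N$ by randomized circuits of size $2^{\polylog N}$ and depth $K^{1/2-\eta}\polylog N$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-dichotomy}.
\end{proof}

\begin{remark}
The circuits used in this proof have growing width, so the hard instances have $K=N^{o(1)}$. Theorem~\ref{thm:lower} therefore does not exclude a running time such as $\kappa^{1/3}N^{0.01}$. It also makes no claim about typical data, where second-order methods can be much faster than NAG \cite{osn}.
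\end{remark}

\section{Consequences for Serverless Systems: Examples}

\subsection{Logistic Regression}

Suppose that Assumption~\ref{as:seq} holds, and consider a serverless algorithm with quasi-polynomially many workers. Its number of rounds times its worker runtime cannot be bounded by $\kappa^{1/2-\eta}\polylog N$ on all instances. This holds even without stragglers. NAG attains $\sqrt\kappa\,\polylog N$ with polynomially many workers.

The bound also limits iteration counts. Sketching, matrix multiplication, solving a linear system \cite{berkowitz}, and testing polynomially many step sizes all have polylogarithmic depth on numbers of polylogarithmic length. Under the assumption, no method that uses polylogarithmically many such operations per iteration can guarantee $\kappa^{1/2-\eta}\polylog N$ iterations. This includes OverSketched Newton and Newton's method with the exact Hessian.

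\subsection{Other Example Problems}

\textbf{Softmax Regression:}
With two classes and regularizer $\lambda(\|\w_1\|_2^2+\|\w_2\|_2^2)$, the softmax objective is $f(\w_1-\w_2)+\frac\lambda2\|\w_1+\w_2\|_2^2$. It has the same condition number as $f$, so the lower bound carries over to regularized softmax regression.

\textbf{Ridge Regression:}
Here the minimizer solves one linear system, so the corresponding exponent is $0$. Under Assumption~\ref{as:seq}, replacing the squared loss by the logistic loss raises it to $1/2$.

\section{Proofs}

We first establish the two lemmas on which the construction rests.

\begin{lemma}\label{lem:tables}
There is a sequence of $k=(5m+1)D+m$ steps, depending only on the circuit, that leads from $F_0=(\hat\xi,\hat\xi)$ to the table with the single entry $(b,b)$, for every input $\xi$. Every table has at most $5m$ coordinates.
\end{lemma}

\begin{proof}
We store a scalar $c$ as the pair $(c,c)$. Let $\xi$ and $\xi'$ be the values of two consecutive layers. In characteristic two, $\xi'_i=e_i+\xi_{a(i)}\xi_{a'(i)}$, where $a(i)$ and $a'(i)$ are the inputs of gate $i$, and $e_i=1$ exactly for NAND gates. We pass from $\hat\xi$ to $\hat\xi'$ in $5m+1$ steps.

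\emph{Duplication.} For $0\le l\le m$, $\mathbf r,\mathbf r'\in\F^l$ and $\mathbf u\in\F^{m-l}$, let
\[
G_l(\mathbf r,\mathbf r',\mathbf u)=\bigl(\hat\xi(\mathbf r,\mathbf u),\hat\xi(\mathbf r',\mathbf u)\bigr).
\]
Then $G_0$ stores $\hat\xi$. In the first coordinate of $\mathbf u$, the table $G_l$ is a line $(A,B)$, and the entries of $G_{l+1}$ are $(A(r_{l+1}),B(r'_{l+1}))$. Hence $m$ steps lead to $G_m$.

\emph{Multiplication.} For $\mathbf V=(\mathbf r,\mathbf r')\in\F^{2m}$, put $\Pi(\mathbf V)=\hat\xi(\mathbf r)\hat\xi(\mathbf r')$, which is multilinear. Let $\Gamma(\mathbf i,\mathbf U)$ be the multilinear extension of the indicator of $\mathbf U=(a(i),a'(i))$ on $\{0,1\}^m\times\{0,1\}^{2m}$. For $0\le l\le2m$, define
\[
Q_l(\mathbf i,\mathbf U_{>l},\mathbf V_{>l})=\sum_{\mathbf c\in\{0,1\}^l}\Gamma(\mathbf i,\mathbf c,\mathbf U_{>l})\,\Pi(\mathbf c,\mathbf V_{>l}).
\]
One step leads from $G_m$ to $Q_0$. It singles out $V_1$, introduces the new coordinates $(V_1,\mathbf i,\mathbf U)$, and maps the line $(A,B)$ to $\Gamma(\mathbf i,\mathbf U)A(V_1)B(V_1)$. The table $Q_0$ has $5m$ coordinates, and no table has more.

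\emph{Summation.} The table $Q_l$ is affine in $U_{l+1}$. One step removes this coordinate and records the pair of values at $U_{l+1}=0$ and $U_{l+1}=1$. The resulting table is a line $(A,B)$ in $V_{l+1}$. A second step maps this line to $A(0)+B(1)$, which gives $Q_{l+1}$. After $4m$ steps we reach $Q_{2m}$.

We have $\hat\xi'=\hat e+Q_{2m}$, because both sides are multilinear and they agree on $\{0,1\}^m$. We let the last step add $\hat e$. After all $D$ layers, $m$ further steps substitute the address of the output gate, one coordinate at a time.
\end{proof}

Write $t_+=\max(t,0)$, and call $(-g(\z))_+$ the \emph{violation} of $g$.

\begin{lemma}\label{lem:system}
There is an absolute constant $C_0$ such that the following hold for every circuit and input.
\begin{enumerate}
\item[(a)] $\sum_g\omega_g\le\Omega$, and $\sum_g\omega_g\,g(\z)^2\le C_0\|\z\|_\omega^2$ for all $\z$.
\item[(b)] Some $\z^*$ with $s=1$ and $\|\z^*\|_\omega^2\le M$ satisfies all the inequalities.
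\item[(c)] There is a set $\mathcal R\subseteq\mathcal G$ of total weight at most $M$ such that, for all $\z$,
\[
(2b-1)\,v\ \ge\ s-14\sum_{g\in\mathcal R}\omega_g\bigl(-g(\z)\bigr)_+-4\sqrt{k/q}\;\|\z\|_\omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} For each $t$, the total weights of (C1), (C2) and (C3) are at most $9(2q)^4$, $2q^2$ and $q^4+2q^6+q^2$, respectively. The inequalities (C4) and (C5) have total weight $3$. By \eqref{eq:q}, the sum of all weights is at most $4kq^6\le\Omega$.

Count each average on the right of (C2) or (C3) as one term. Then every $g$ is a sum of at most three terms, so $g^2$ is at most three times the sum of their squares. Consider first the terms that are single variables. Their coefficients are at most $2$ in absolute value. Each variable other than $s$ occurs as such a term in $O(1)$ inequalities, all of which have the weight of that variable. The inequalities containing $s$ have total weight $3$. These terms therefore contribute $O(\|\z\|_\omega^2)$.

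For the averages in (C2), fix $t$ and $h$, and put $\zeta_u(a)=Z_{h,u}(a,*,*,*)-\mu^1_{h,u}$. Then $\sum_a\zeta_u(a)=0$. If $u\ne u'$, the map $A\mapsto(A(u),A(u'))$ is a bijection onto $\F^2$, so $\sum_A\zeta_u(A(u))\zeta_{u'}(A(u'))=0$. It follows that
\[
\sum_A\Bigl(\E_u\zeta_u(A(u))\Bigr)^2=\frac1q\sum_{u,a}\zeta_u(a)^2\le\frac1q\sum_{u,a}Z_{h,u}(a,*,*,*)^2 .
\]
Each average occurs in $q$ inequalities of weight $1/|I_t|$. Summing over $t$ and $h$, the first line of (C2) contributes at most $\|\z\|_\omega^2$, and so does the second.

For the averages in (C3), Jensen's inequality and the bijectivity of $\theta(\cdot,u)$ give
\[
\sum_P\Bigl(\E_uZ_{h,u}(\theta(P,u))\Bigr)^2\le\frac1q\sum_{u}\sum_{\beta\in\F^4}Z_{h,u}(\beta)^2 .
\]
Each average occurs in $|J_t|$ inequalities, whose total weight is $1/|H_t|=q/|I_t|$. These terms also contribute at most $\|\z\|_\omega^2$.

\medskip
\emph{(b)} For $h\in H_t$, let $P_h=(A_h,B_h)=F_t(h,\cdot)$ be the true line. Set $Z_{h,u}(\beta)=1$ if each $\beta_i$ is a prefix of the $i$-th entry of $\theta(P_h,u)$. For $\iota=(h,j)\in I_{t+1}$, set $Y_\iota(o,\pi)=1$ if $o=F_{t+1}(\iota)$ and $\pi$ is a prefix of $P_h$. Set all other $Z$ and $Y$ variables to zero, and put $s=1$ and $v=2b-1$.

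The inequalities (C1), (C4) and (C5) are immediate. In the first line of (C2), the left side is the indicator of $A=A_h$. The right side is $1-1/q$ if $A=A_h$. Otherwise it is at most zero, because distinct affine maps agree in at most one point. The second line is symmetric. In the first inequality of (C3), both sides equal the indicator of $P=P_h$, and the rest of (C3) is immediate. Finally,
\[
\|\z^*\|_\omega^2=k\bigl((L+1)^4+4L+1\bigr)+2\le M .
\]

\medskip
\emph{(c)} Fix $t<k$ and $\iota=(h,u)\in I_t$, and let $\theta=\theta(P_h,u)$. A \emph{sibling} of $\theta_i$ is a string obtained from a nonempty prefix of $\theta_i$ by flipping its last bit. Call a box \emph{near} if each $\beta_i$ is a prefix or a sibling of $\theta_i$. Call it a \emph{cell} if each $\beta_i$ is $\theta_i$ itself or a sibling. There are $(2L+1)^4$ near boxes. Put their inequalities (C1) into $\mathcal R$, and let $V_\iota$ be the sum of the violations of these inequalities.

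For $U\subseteq\{1,2,3,4\}$, let $Z^U_\iota$ be the variable whose box has $\beta_i=\theta_i$ for $i\in U$ and $\beta_i=*$ otherwise. Take the coordinates $i\notin U$ in turn, and split each along the successive prefixes of $\theta_i$ using (C1). Only near boxes are split, each at most once. Hence $Z^U_\iota$ differs by at most $V_\iota$ from the sum of $Z_\iota(\beta)$ over the cells with $\beta_i=\theta_i$ for all $i\in U$. Apply this to the six terms of
\[
\Delta_\iota=Z^{1234}_\iota-Z^{12}_\iota+\bigl(Z^1_\iota-Z^{13}_\iota\bigr)+\bigl(Z^2_\iota-Z^{24}_\iota\bigr).
\]
If $\chi_i$ denotes the indicator of $\beta_i=\theta_i$, the cell $\beta$ receives the coefficient
\[
\chi_1\chi_2\chi_3\chi_4-\chi_1\chi_2+\chi_1(1-\chi_3)+\chi_2(1-\chi_4).
\]
This equals $(1-\chi_3)(1-\chi_4)$ when $\chi_1=\chi_2=1$. Otherwise only the last two terms remain, and at most one of them is nonzero. The coefficient thus lies in $\{0,1\}$. The negative parts of the cell variables sum to at most $V_\iota$, so
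\begin{equation}\label{eq:join}
\Delta_\iota\ge-7V_\iota .
\end{equation}

Next, put into $\mathcal R$ the first line of (C2) for $A=A_h$ and the second line for $A=B_h$. Let $V'_\iota$ be the sum of their violations. Adding them and averaging over $u$ gives
\[
\E_u\bigl[Z^{13}_{h,u}+Z^{24}_{h,u}\bigr]\ge\E_u\bigl[Z^1_{h,u}+Z^2_{h,u}-\mu^1_{h,u}-\mu^2_{h,u}-V'_{h,u}\bigr].
\]
We combine this with the average of \eqref{eq:join}. The terms $Z^1$, $Z^2$, $Z^{13}$ and $Z^{24}$ cancel, and we obtain
\begin{equation}\label{eq:decode}
\E_uZ^{1234}_{h,u}\ge\E_u\bigl[Z^{12}_{h,u}-7V_{h,u}-V'_{h,u}-\mu^1_{h,u}-\mu^2_{h,u}\bigr].
\end{equation}

Now let $\iota=(h,j)\in I_{t+1}$ and $o=F_{t+1}(\iota)$. Put into $\mathcal R$ the inequalities of (C3) that form the chain
\[
\E_uZ^{1234}_{h,u}\le Y_\iota(o,P_h)\le\dots\le Y_\iota(o,*)\le Z^{12}_\iota ,
\]
where the last link is omitted if $t+1=k$. There are at most $4L+2$ of them. Let $V''_\iota$ be the sum of their violations.

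Define $a_t=\E_{\iota\in I_t}Z^{12}_\iota$ for $t<k$, and $a_k=Y_\iota((b,b),*)$ for the single $\iota\in I_k$. Combine the chain with \eqref{eq:decode} and average over $h$ and $j$. This gives
\begin{equation}\label{eq:recursion}
a_{t+1}\ge a_t-\E_{\iota\in I_t}\bigl[7V_\iota+V'_\iota+\mu^1_\iota+\mu^2_\iota\bigr]-\E_{\iota\in I_{t+1}}V''_\iota .
\end{equation}
Note that the coefficient of $a_t$ is exactly one.

Finally, put (C4) and (C5) into $\mathcal R$. The set $\mathcal R$ does not depend on $\z$, and its weight is at most $k\bigl(9(2L+1)^4+4L+4\bigr)+3\le M$. By Cauchy--Schwarz, $|\mu^1_\iota|$ and $|\mu^2_\iota|$ are at most $q^{-1/2}\|Z_\iota\|_2$, and $\sum_{t<k}\E_{\iota\in I_t}\|Z_\iota\|_2\le\sqrt k\,\|\z\|_\omega$.

Let $V^{\rm out}$ be the total violation of (C5), and let $V$ be the weighted violation of the rest of $\mathcal R$. Starting from (C4) and summing \eqref{eq:recursion}, we get
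\[
a_k\ge s-7V-2\sqrt{k/q}\;\|\z\|_\omega .
\]
By (C5), $(2b-1)v\ge2a_k-s-V^{\rm out}$. The last two inequalities imply (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compile}}\label{sec:pf-compile}

\textbf{Approximate minimizers reveal the output.}
We show that
\begin{equation}\label{eq:sign}
\Phi(\z,\tau)\le\min\Phi+1\quad\Longrightarrow\quad(2b-1)v\ge\sigma/4 .
\end{equation}
The function $\psi_R$ is convex, with $\psi_R'(t)=4/(1+e^{-t/R})-3$ and $\psi_R''\le1/R$. Its minimizer is $R\ln3$. Moreover, $\psi_R'\le-1/2$ on $(-\infty,R/2]$ and $\psi_R'\ge1/2$ on $[2R,\infty)$.

Let $\Psi(\tau)=\psi_\Lambda(\tau)+\lambda_0\tau^2/2$. Since $\lambda_0\Lambda<1$, its minimizer $\tau^*$ lies in $[\Lambda/2,2\Lambda]$. The derivative bounds give
\begin{equation}\label{eq:pins}
\Psi(\tau)-\Psi(\tau^*)\ge\tfrac12(\tau-2\Lambda)_+,\qquad
\psi_\sigma(s)-\min\psi_\sigma\ge\tfrac12(\sigma/2-s)_+ .
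\end{equation}
Put $\Phi_0=\Omega\Psi(\tau^*)+\min\psi_\sigma$. Then $\Phi-\Phi_0$ is the sum of the four nonnegative terms
\begin{equation}\label{eq:four}
\sum_g\omega_g\ell\bigl(g(\z)+\tau\bigr),\qquad
\Omega\bigl(\Psi(\tau)-\Psi(\tau^*)\bigr),\qquad
\psi_\sigma(s)-\min\psi_\sigma,\qquad
\frac{\lambda_0}2\|\z\|_\omega^2 .
\end{equation}
Evaluate them at $\z=(\sigma\ln3)\z^*$ and $\tau=\tau^*$. By Lemma~\ref{lem:system}(a,b), the first is at most $\Omega e^{-\Lambda/2}\le1$, the next two vanish, and the last is at most $\lambda_0\sigma^2M=2^{-12}\sigma$.

Hence, at any point with $\Phi\le\min\Phi+1$, each term in \eqref{eq:four} is at most $2+2^{-12}\sigma\le E$, where $E=2^{-10}\sigma$. Together with \eqref{eq:pins}, this gives
\[
s\ge\frac\sigma2-2E,\qquad\tau_+\le2\Lambda+\frac{2E}\Omega,\qquad
\|\z\|_\omega^2\le\frac{2E}{\lambda_0}=8\sigma^2M .
\]
Since $\ell(t)\ge(-t)_+$, we have $(-g(\z))_+\le\ell(g(\z)+\tau)+\tau_+$. The weight of $\mathcal R$ is at most $\min(M,\Omega)$, so
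\[
\sum_{g\in\mathcal R}\omega_g\bigl(-g(\z)\bigr)_+\le E+2M\Lambda+2E=\tfrac72E .
\]
Lemma~\ref{lem:system}(c) and \eqref{eq:q} now yield
\[
(2b-1)v\ge\frac\sigma2-51E-4\sigma\sqrt{8kM/q}\ge\frac\sigma2-\frac\sigma{20}-\frac\sigma5=\frac\sigma4 ,
\]
which proves \eqref{eq:sign}.

\medskip\noindent
\textbf{Condition number.}
Let $\w$ list the variables of $\z$, each multiplied by the square root of its weight, followed by $\sqrt\Omega\,\tau$. Place $v$ first. The regularizer in \eqref{eq:Phi} is then $\frac{\lambda_0}2\|\w\|_2^2$. We use $\ell''\le1/4$ and Lemma~\ref{lem:system}(a). At every point, the second derivative of the other terms in the direction $(\z,\tau)$ is at most
\[
\frac14\sum_g\omega_g\bigl(g(\z)+\tau\bigr)^2+\frac{\Omega\tau^2}\Lambda+\frac{s^2}\sigma
\le(C_0+2)\bigl(\|\z\|_\omega^2+\Omega\tau^2\bigr).
\]
As a function of $\w$, the objective $\Phi$ therefore has condition number at most
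\[
K=1+\frac{C_0+2}{\lambda_0}=O(M^2\Lambda)=O(k^2\log^9k).
\]

\medskip\noindent
\textbf{Standard form.}
Apart from the regularizer, $\Phi$ is a sum of terms $\gamma\,\ell(\w^T\x)$, where each $\gamma$ is a positive integer multiple of $\omega_0=q^{-5m}$. For each term, include $\gamma/\omega_0$ copies of the example $\x$ with label $+1$. Add zero examples until their total number $n$ is a power of two. With $\lambda=\lambda_0/(n\omega_0)$, the objective \eqref{eq:f} equals $\Phi/(n\omega_0)$ plus a constant.

We have $n,d\le q^{O(m)}$. Since $q$ is a power of four, all entries are dyadic rationals with $O(m\log q)$ bits. Divide $\X$ by a power of two $\rho=q^{O(m)}$, large enough that $\|\x_i\|_2\le1$ for all $i$ and all inputs $\xi$, and divide $\lambda$ by $\rho^2$. This rescales $\w$ by $\rho$ and preserves signs, objective values and $\kappa$.

For a sufficiently large power of two $N=q^{O(m)}=k^{O(m)}$, with $N\ge\max(n,K)$, the result is an instance of $\LR(N,K)$. Every solution minimizes $\Phi$ to within $n\omega_0/N\le1$. By \eqref{eq:sign}, its first coordinate has the required sign.

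Only the examples coming from (C4) depend on $\xi$. Each of their entries is a constant, or a constant times the indicator of $\hat\xi(\iota)=a$ for fixed $\iota$ and $a$. Each of the $L$ bits of $\hat\xi(\iota)$ is the parity of a fixed set of input bits. The instance is thus computed in size $N^{O(1)}$ and depth $O(m+\log L)$. \qed

\subsection{Proofs of Theorems~\ref{thm:dichotomy} and~\ref{thm:lower}}\label{sec:pf-dichotomy}

Clearly (ii) implies (i). Applying (iii) to the circuits of Lemma~\ref{lem:nag} gives (ii).

To show that (i) implies (iii), let $\alpha\in(0,1/2)$ be achievable. Take a circuit of size $S$ and depth $D$, and treat each of its outputs separately. Put the circuit in layered form and apply Theorem~\ref{thm:compile}. Feed the resulting instance to the assumed solver, and read the sign of $w_1$. Since $K\le D^2\polylog S$ and $\log N=O(\log^2S)$, this computes the output with probability at least $2/3$, in size $2^{\polylog S}$ and depth $D^{2\alpha}\polylog S$.

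The majority of $O(S)$ independent runs errs with probability less than $2^{-S}$. There are at most $2^S$ inputs, so some fixed choice of the random bits is correct on all of them. Taking the majority adds $O(\log S)$ to the depth. Every circuit therefore has a deterministic equivalent whose size and depth are given by
\[
(S,D)\longmapsto\bigl(2^{\polylog S},\;D^{2\alpha}\polylog S\bigr).
\]
Apply this transformation $j$ times, where $j$ is a constant with $(2\alpha)^j\le\delta$. A polylogarithm of $2^{\polylog S}$ is again a polylogarithm of $S$. The final circuit thus has size $2^{\polylog S}$ and depth $D^\delta\polylog S$. This proves (iii). By Lemma~\ref{lem:nag}, $\alpha^*\le1/2$, so $\alpha^*\in\{0,1/2\}$. This completes the proof of Theorem~\ref{thm:dichotomy}.

For Theorem~\ref{thm:lower}, suppose that $\alpha^*<1/2$, so that (iii) holds. Any language in P has circuits of size, and hence depth, $O(T^a)$ for some constant $a$. Given $\delta>0$, apply (iii) with exponent $\delta/(2a)$. We obtain circuits of size $2^{\polylog T}$ and depth $T^{\delta/2}\polylog T=O(T^\delta)$, contrary to Assumption~\ref{as:seq}. \qed

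\section{Conclusions}

Up to polylogarithmic factors and a quasi-polynomial increase in size, logistic regression with condition number $\kappa$ is as hard as an arbitrary parallel computation of depth $\sqrt\kappa$. Under Assumption~\ref{as:seq}, quasi-polynomially many workers therefore cannot improve the worst-case exponent of Nesterov's method while keeping a polylogarithmic dependence on the problem size. A guarantee that explains the practical advantage of second-order methods must then use more about the data than its condition number. We leave open whether the reduction can be given polynomial size, which would extend the lower bound to $\kappa=N^{\Omega(1)}$.

\end{document}
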